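# A logarithmic memory threshold for nonmonotone gradient methods in high-dimensional penalty valleys

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The memory $M$ of the Grippo–Lampariello–Lucidi line search is believed to help gradient methods in narrow curved valleys. We study how long it has to be. The objective is $h+\frac K2\|c\|^2$, where $\nabla h$ and the Jacobian of $c$ are bounded and Lipschitz, and the Jacobian has uniformly full row rank. We count the gradient steps needed to reach a fixed gradient tolerance as $K\to\infty$, in the worst case over all dimensions and with a bounded initial gap in $h$. From a point with $c=0$, the optimal count is $K^{1/3+o(1)}$ if $M=o(\log K)$, as for a monotone search. It is $K^{1/4+o(1)}$ if $M\ge C\log K$, as for unlimited memory. From a point where $\|c\|$ is a small positive constant, it is $K^{1/3+o(1)}$ for bounded $M$ and $\Theta(\log K)$ for $M\ge C\log K$. The lower bounds hold for every sequence of positive stepsizes that passes the line search test with a fixed Armijo constant, and they use a dimension that grows with $K$. The upper bounds are attained by a gradient method that is given $K$, the tolerance and a bound on the derivatives.

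**KEYWORDS** Unconstrained optimization; gradient method; nonmonotone line search; adaptive memory; worst-case complexity

## 1. Introduction

We study gradient methods

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k>0, \tag{1}$$

for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. Effective stepsizes, such as those of Barzilai and Borwein (BB) [1], often increase $f$. Following Raydan [2], they are usually safeguarded by the test of Grippo, Lampariello and Lucidi [3],

$$f_{k+1}\le R_k-\delta\alpha_k\|g_k\|^2,\qquad R_k=\max_{0\le j\le\min(k,M_k)}f_{k-j}, \tag{2}$$

where $\delta\in(0,1)$. We call a run of (1) *$M$-admissible* if it satisfies (2) with $M_k\equiv M$. Every run that satisfies (2) with $M_k\le M$ is $M$-admissible. The case $M=0$ is the monotone Armijo rule.

Numerical experience suggests that memory helps in narrow curved valleys [3–5] and that a short memory can hamper the BB method [6]. This has led to adaptive rules [7–10]. In particular, Nosratipour, Fard and Borzabadi [9] increase $M_k$ when the gradient is large, using the Rosenbrock valley as their motivation. They keep $M_k\le15$ and report that this cap matters little. The worst-case bounds for nonmonotone methods in [11,12] have the same order as the monotone ones, so they do not say which memory to choose.

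Outside the line search framework, mixing long and short steps is an old remedy for valleys, going back to the ravine method [13]. Kelner et al. [14] obtain a polylogarithmic dependence on the condition number for sums of non-interacting convex functions. Davis et al. [15] obtain nearly linear local convergence along curved ravines with quartic growth. For general smooth convex functions, the optimal exponent of predetermined stepsizes is known [16,17]. These results do not impose (2).

In this paper we take the valley

$$f(x)=h(x)+\frac K2\|c(x)\|^2,\qquad c:\mathbb R^n\to\mathbb R^p, \tag{3}$$

with floor $\{c=0\}$ and stiffness $K$. We assume that $h$ is bounded below, that $\nabla h$ and the Jacobian of $c$ are bounded and Lipschitz with a constant $B\ge10$, and that the $p$ singular values of the Jacobian are at least one.

Fix $B$, $\delta\le1/4$ and $0<\varepsilon\le1\le\Delta$. Consider all such problems, in all dimensions, with $h(x_0)-\inf h\le\Delta$ and $\|c(x_0)\|=r$. Let $\mathcal N(K,M,r)$ be the worst case, over these problems, of the least number of $M$-admissible steps that reach $\|g\|\le\varepsilon$. We prove the following as $K\to\infty$, for suitable constants $C,\gamma>0$.

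| Starting point | Memory | $\mathcal N(K,M,r)$ |
|---|---|---|
| $r=0$ | $M=o(\log K)$ | $K^{1/3+o(1)}$ |
| $r=0$ | $C\log K\le M\le\infty$ | $K^{1/4+o(1)}$ |
| $r>0$ small and fixed | $M\le\gamma\sqrt{\log K}$ | $K^{1/3+o(1)}$ |
| $r>0$ small and fixed | $C\log K\le M\le\infty$ | $\Theta(\log K)$ |

Thus logarithmic memory is essentially as good as unlimited memory, while no bounded memory improves the monotone exponent. The lower bounds allow the stepsizes to be chosen with complete knowledge of $f$. They therefore cover every BB formula combined with the rules of [2,7–9] under a fixed cap on the memory. They use many variables and constraints, and do not apply to the two-dimensional Rosenbrock function.

Section 2 describes the method, and Section 3 proves the upper bounds. Section 4 proves the lower bounds, including one for the averaged rule of Zhang and Hager [18]. Section 5 concludes.

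**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $J$ for the Jacobian of $c$, and $h_*=\inf h$. A subscript $k$ denotes evaluation at $x_k$, and $G_k=\|g_k\|$.

## 2. An adaptive nonmonotone gradient method

We begin with an informal calculation.

**Example.** Let $f(x,y)=(1-x)^2+\frac K2(y-x^2)^2$, which is the Rosenbrock function when $K=200$. A step of length $s$ along the tangent to the floor gains about $s$ in the first term and loses about $Ks^4$ in the second. A monotone search thus allows $s\approx K^{-1/3}$. If the *reserve* $R_k-f_k$ equals $X$, then (2) allows $s\approx(X/K)^{1/4}$.

After such a step, about $\log K$ short steps bring the iterate back to the floor. To keep the reserve, the memory must span these steps. In addition, each long step must land close to the reference value, since otherwise the reference falls when the previous peak leaves the memory. We enforce this with a two-sided test, as in nonmonotone Goldstein rules [19].

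For a small constant $\eta>0$, put

$$L=4B^2K,\quad \ell_{\min}=(\varepsilon/K)^{1/3},\quad Y_{\max}=K(\eta^3\varepsilon)^4,\quad s_{\max}=\eta^2\varepsilon,$$

$$Y_k=\min\{R_k-f_k,\,Y_{\max}\},\qquad \ell_k=\max\{\ell_{\min},\,(Y_k/K)^{1/4}\}. \tag{4}$$

Let $x_k(s)=x_k-sg_k/G_k$. A length $s$ is *acceptable* if

$$f(x_k(s))\le f_k+Y_k-\delta sG_k. \tag{5}$$

An acceptable length is *tight* if

$$f(x_k(s))\ge f_k+Y_k-\tfrac12sG_k. \tag{6}$$

**Algorithm 1: Gradient method with adaptive memory**

*Input:* $x_0$, $K$, $B$, $\varepsilon\in(0,1]$, $\delta\in(0,1/4]$ and $\eta$. Set $M_0=0$. For $k=0,1,\dots$:

1. If $G_k\le\varepsilon$, stop. Otherwise compute $Y_k$ and $\ell_k$ by (4).
2. *(Short step.)* If $G_k>2B$, or if $\eta\ell_k$ is not acceptable, set $x_{k+1}=x_k-g_k/L$ and $M_{k+1}=M_k+1$.
3. *(Long step.)* Otherwise try the lengths $\min\{2^j\eta\ell_k,s_{\max}\}$ for $j=1,2,\dots$.
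   - If all are acceptable, let $s=s_{\max}$.
   - If not, bisect between the first unacceptable length and its predecessor until the acceptable endpoint $s$ is tight.

   Set $x_{k+1}=x_k(s)$ and $M_{k+1}=0$.

The algorithm evaluates only $f$ and $g$, and never $h$ or $c$ separately. Its *monotone variant* sets $M_k\equiv0$, so that $Y_k\equiv0$.

## 3. Convergence analysis

We use the following assumptions, with $B\ge10$ and $K\ge1$.

**(H1)** The function $h$ is bounded below, $\|\nabla h\|\le B$, and $\nabla h$ is $B$-Lipschitz.

**(H2)** The Jacobian $J$ is $B$-Lipschitz, and $I\preceq JJ^T\preceq B^2I$.

Let $u=Jg=J\nabla h+KJJ^Tc$. Split $g=g^{\rm t}+g^{\rm n}$ into its components in $\ker J$ and $(\ker J)^\perp$. Then $g^{\rm t}$ is the projection of $\nabla h$, and $\|g^{\rm n}\|\le\|u\|$. Hence

$$\|g\|\le B+\|u\|,\qquad K\|c\|\le B^2+\|u\|,\qquad \|u\|\le B^2(1+K\|c\|). \tag{7}$$

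**Lemma 3.1:** *Suppose that* (H1) *and* (H2) *hold, $\|c(x)\|\le1/2$ and $0<\alpha\le1/L$. With $g=g(x)$,*

$$\tfrac34\alpha\|g\|^2\le f(x)-f(x-\alpha g)\le\tfrac54\alpha\|g\|^2,\qquad \|g(x-\alpha g)-g\|\le\tfrac12\|g\|.$$

***Proof*:** Since $\|g\|\le B+KB/2$, we have $\|c\|\le1$ along the step. On this segment $g$ is Lipschitz with constant $B+KB^2+KB\le L/2$. Both claims follow. □

For the rest of this section we assume (H1), (H2) and

$$K\varepsilon^2\ge\eta^{-9},\qquad \|c(x_0)\|\le\eta. \tag{8}$$

In Lemmas 3.2–3.5, the constants $C$ and those implied by $O(\cdot)$ depend only on $B$, and $\eta$ is sufficiently small in terms of $B$. From (4) and (8),

$$\ell_k\le\eta^3\varepsilon,\qquad Y_k\le K\ell_k^4,\qquad K\ell_{\min}^4=\varepsilon\ell_{\min}\ge\eta^{-6}/K. \tag{9}$$

Put $w_k=\|u_k\|/G_k$, $T_k(s)=Y_k+sG_k$ and $b_k(s)=c(x_k(s))-c_k$.

**Lemma 3.2:** *Let $\varepsilon<G_k\le2B$ and $0<s\le s_{\max}$. Then*

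$$f(x_k(s))=f_k-sG_k+\tfrac K2\|b_k(s)\|^2+O(s^2), \tag{10}$$

*and $K\|b_k(s)\|^2\le3T_k(s)$ if $s$ is acceptable. For $s\le\sqrt\eta\,\ell_k$,*

$$Ks^2w_k^2\le\tfrac12T_k(s)\ \Longrightarrow\ s\text{ is acceptable}\ \Longrightarrow\ Ks^2w_k^2\le4T_k(s). \tag{11}$$

***Proof*:** We drop the subscript $k$. Since $\|u\|\le2B^2$, (7) gives $K\|c\|\le3B^2$. Also $b(s)=-su/G+O(s^2)$. Expanding $h$ and $\frac K2\|c+b\|^2$, and using $\nabla h^Tg+Kc^Tu=G^2$, gives (10).

The error in (10) is at most $sG/8$, because $s\le\eta^2G$. Thus $K\|b\|^2\le T$ implies (5), and (5) implies $K\|b\|^2\le3T$.

Now let $s\le\sqrt\eta\,\ell$. If $\ell=\ell_{\min}$, then $Ks^4\le\eta^{3/2}\varepsilon s$. Otherwise $Ks^4\le\eta^2Y$. In both cases $\sqrt K\|b\|=\sqrt K\,sw+O(\eta^{3/4}\sqrt T)$, which gives (11). □

A *phase* starts at $x_0$ or just after a long step. It consists of the short steps, possibly none, that precede the next long step or termination.

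**Lemma 3.3:** *Let a phase start at $x_j$ with $\|c_j\|\le\eta$. It has at most $C\log K$ steps. Lemma 3.1 applies to each of them, and each satisfies*

$$\tfrac12\|u_k\|\le\|u_{k+1}\|\le\Big(1-\frac1{8B^2}\Big)\|u_k\|. \tag{12}$$

*If the phase is followed by a long step from $x_l$, then*

$$f_l\le h(x_j)+C\big(\|c_j\|+1/K\big). \tag{13}$$

***Proof*:** Suppose that $G_k>\varepsilon$ and $\|u_k\|\le\varepsilon\ell_{\min}$. Then $G_k\le2B$ and $w_k\le\ell_k$. Moreover $T_k(\eta\ell_k)\ge\eta K\ell_k^4$ in either case of (4). By (11), $\eta\ell_k$ is acceptable. So every short step has $\|u_k\|>\varepsilon\ell_{\min}\ge\eta^{-6}/K$.

We show by induction that $\|u_k\|\le2B^2\eta K$ during the phase. This holds for $k=j$ by (7), and it implies $\|c_k\|\le1/2$. Since $c_{k+1}-c_k=-u_k/L+O(G_k^2/L^2)$, the definition of $u$ and (7) give

$$u_{k+1}=\Big(I-\frac KLJ_kJ_k^T\Big)u_k+O\Big(\frac{(1+\|u_k\|)^2}K\Big).$$

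The error is $O(\eta\|u_k\|)$, and the matrix has its eigenvalues in $[\frac34,1-\frac1{4B^2}]$. This proves (12) and completes the induction. As $\|u_k\|$ decreases geometrically within $[1/K,K]$, there are at most $C\log K$ steps.

Next, $\nabla h_k^Tg_k\ge\|g_k^{\rm t}\|^2-B\|u_k\|$ and $G_k^2\le\|g_k^{\rm t}\|^2+\|u_k\|^2$. Hence

$$h(x_{k+1})\le h(x_k)-\frac{\nabla h_k^Tg_k}L+\frac{BG_k^2}{2L^2}\le h(x_k)+\frac{C\|u_k\|}K.$$

Summing with (12) gives $h(x_l)\le h(x_j)+C\|u_j\|/K$. Since $K\|c_l\|\le3B^2$, (13) follows from (7). □

**Lemma 3.4:** *After a long step of length $s$ from $x_k$, we have $\|c_{k+1}\|\le\eta$. If the next long step is taken from $x_l$, then*

$$f_l\le f_k-\tfrac34sG_k. \tag{14}$$

***Proof*:** Put $P=sG_k$ and $b=b_k(s)$. Since $\eta\ell_k\le s\le\eta^2\varepsilon$, (9) gives

$$s^2\le\eta^2P,\qquad \ell_k^2\le\eta^2P,\qquad 1/K\le\eta^5P.$$

By Lemma 3.2, $\|b\|^2\le3\ell_k^4+3P/K$. Hence $\|b\|$ and $\|c_{k+1}\|$ are $O(\eta^2P)$. As $P\le2B\eta^2$, this gives $\|c_{k+1}\|\le\eta$. By (10),

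$$h(x_{k+1})=f_k-P-Kc_k^Tb-\tfrac K2\|c_k\|^2+O(s^2)\le f_k-P+O(\eta^2P).$$

Now apply (13) with $j=k+1$. □

Lemma 3.3 therefore applies to every phase. Lemmas 3.2–3.4 also hold for the monotone variant. In Algorithm 1 itself, $R_k$ is the value of $f$ at the start of the current phase. The next lemma ensures that the reserve is kept even where the valley is straight.

**Lemma 3.5:** *In Algorithm 1, a long step that directly follows a short step is tight.*

***Proof*:** Let the long step be taken from $x_k$, and put $s=\eta\ell_k$ and $s'=\eta\ell_{k-1}$. Lemma 3.1 and (12) give

$$G_{k-1}\le4B,\qquad G_k\le\tfrac32G_{k-1},\qquad w_k\ge\tfrac13w_{k-1},\qquad 0\le Y_k-Y_{k-1}\le5/K.$$

With (9), these imply $s'\le s\le2s'$ and $T_k(s)\le4T_{k-1}(s')$.

We claim that $Ks'^2w_{k-1}^2>\frac12T_{k-1}(s')$. If $G_{k-1}\le2B$, then $s'$ was unacceptable, and the claim follows from (11). Otherwise $w_{k-1}\ge1/2$ by (7), while $T_{k-1}(s')\le(\eta^4+4B\eta^5)Ks'^2$ by (9).

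It follows that $Ks^2w_k^2>T_k(s)/72$. For $\tilde s=2^9s\le\sqrt\eta\,\ell_k$ we obtain

$$K\tilde s^2w_k^2>\frac{2^9}{72}T_k(\tilde s)>4T_k(\tilde s).$$

So $\tilde s$ is unacceptable by (11), and the search ends by bisection. □

We now fix $\eta=\eta(B)$ and absorb it into the constants.

**Theorem 3.6:** *Suppose that* (H1), (H2) *and* (8) *hold, $\delta\le1/4$, $\varepsilon\le1\le\Delta$ and $h(x_0)-h_*\le\Delta$. Put $H=K\|c(x_0)\|^2$. Then Algorithm 1 satisfies* (2) *with $M_k\le C\log K$, and it reaches $G_k\le\varepsilon$ within*

$$C\left[\frac{\Delta}{\varepsilon^2}+\frac\Delta\varepsilon\Big(\frac K{\Delta+H}\Big)^{1/4}\right]\log K \tag{15}$$

*evaluations of $f$ and $g$. The monotone variant is $0$-admissible and needs at most $C\Delta K^{1/3}\varepsilon^{-4/3}\log K$ evaluations. Here $C$ depends only on $B$.*

***Proof*:** Condition (2) follows from (5) and Lemma 3.1. The bound on $M_k$ follows from Lemma 3.3.

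Each doubling search has $O(\log K)$ trials. The function $s\mapsto f(x_k(s))+\delta sG_k$ is $O(K)$-Lipschitz on $[0,s_{\max}]$, and the right sides of (5) and (6) differ by at least $sG_k/4\ge1/K$. So each bisection also has $O(\log K)$ trials. It remains to count the long steps.

Take any finite initial sequence of long steps and discard its last member. Write $P_i$ and $Y^{(i)}$ for the values of $sG_k$ and $Y_k$ at the $i$th of them. By (13) and (14),

$$\sum_iP_i\le C\Delta,\qquad P_i\ge\eta\varepsilon\max\{\ell_{\min},(Y^{(i)}/K)^{1/4}\}. \tag{16}$$

This proves the bound for the monotone variant.

In Algorithm 1, a step that is not tight, or that has $Y^{(i)}=Y_{\max}$, has $P_i\ge\eta^4\varepsilon^2$. There are $O(\Delta/\varepsilon^2)$ such steps.

If step $i$ is tight, then (6) and (14) show that the reserve at the next long step is at least $Y^{(i)}+P_i/4$. This is positive, so the intervening phase is nonempty, and step $i+1$ is tight by Lemma 3.5. Let $i_0$ be the first tight step and put $S_i=\sum_{i_0\le j<i}P_j$. By induction,

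$$Y^{(i)}\ge\min\{Y_{\max},\,Y^{(i_0)}+S_i/4\}\qquad(i\ge i_0). \tag{17}$$

For $i>i_0$ we have $S_i\ge\eta\varepsilon\ell_{\min}$. Let $S\ge\eta\varepsilon\ell_{\min}$. By (16) and (17), the number of steps with $Y^{(i)}<Y_{\max}$ and $S\le S_i<2S$ is at most

$$1+\frac S{\eta\varepsilon(S/4K)^{1/4}}\le\frac{CS^{3/4}K^{1/4}}\varepsilon.$$

Summing over dyadic ranges up to $C\Delta$ gives $O(\Delta^{3/4}K^{1/4}/\varepsilon)$. This proves (15) when $H\le C'\Delta$, for any fixed $C'$.

If $H>C'\Delta$ with $C'$ large, (13) shows that the reserve at the first long step is at least $H/2-C\ge H/4$. Then $i_0=1$, and every $Y^{(i)}$ is at least $\min\{Y_{\max},H/4\}$. Now (16) gives (15). □

## 4. Worst-case test problems

We construct valleys whose floor has many small bends, each into a new block of variables. Hiding new coordinates and using Chebyshev spectra are standard devices in lower bounds [20,21]. The main additional step is to show that each bend that is jumped over lowers the reference value by an amount depending on $M$.

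In this section $\delta\in(0,1)$, and the constants $C,\gamma>0$ depend only on $\delta$. The reference $R_k$ uses the fixed memory $M$, so it is nonincreasing along an $M$-admissible run.

Let $\varepsilon\le1\le\Delta$ and $K\ge2000\Delta$. Put $\Gamma=5000(M+1)100^M/\delta$, with $\Gamma=\infty$ if $M=\infty$, and

$$\sigma=\min\Big\{\Big(\frac{7\Delta}K\Big)^{1/4},\Big(\frac{50\Gamma\varepsilon}K\Big)^{1/3}\Big\}\le\frac14,\qquad m=\Big\lfloor\frac\Delta{4\varepsilon\sigma}\Big\rfloor\ge\frac\Delta{8\varepsilon\sigma}. \tag{18}$$

Let $A$ be the diagonal matrix with entries $3+2\cos\frac{(2i-1)\pi}{2m}$, $1\le i\le m$, and let $e=m^{-1/2}(1,\dots,1)^T$. Let $\chi$ be the $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi''=4$ on $(0,\frac12)$ and $\chi''=-4$ on $(\frac12,1)$. Put $\psi_0=0$ and $\psi_j(t)=\sigma^2\chi(t/\sigma-j+1)$ for $1\le j\le m$.

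The variables are $t\in\mathbb R$ and $y^0,\dots,y^m\in\mathbb R^m$. Define

$$z^j=y^j-\psi_j(t)e,\qquad c=(A^{1/2}z^j)_{0\le j\le m}.$$

The function $h$ depends only on $t$. Its derivative equals $-2\varepsilon$ for $t\le m\sigma$, then rises with slope $8$ to zero and stays there. The starting point has $t_0=-1/(8\varepsilon)$, $y^0=re/\sqrt3$ and $y^j=0$ for $j\ge1$.

At most one $\psi_j'$ is nonzero at any $t$, and $|\psi_j'|\le2\sigma$ and $|\psi_j''|\le4$. Hence (H1) and (H2) hold with $B=10$. Also $h(x_0)-h_*\le\Delta$ and $\|c(x_0)\|=r$. The derivative of $f$ along $(1,\psi_0'e,\dots,\psi_m'e)$ equals $h'(t)$, and this vector has norm less than $2$. Therefore

$$\|g\|>\varepsilon\quad\text{whenever }t\le m\sigma. \tag{19}$$

Put $a_k=K\alpha_k$ and $\beta_k=\min\{1,a_k\}$. A gradient step gives $y^j_{k+1}=y^j_k-a_kAz^j_k$. Let $\mu$ be the law of $3+2\cos\vartheta$ for uniform $\vartheta$, which is the arcsine measure on $[1,5]$. Define

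$$\varphi(a)=\exp\int\log(1-a\lambda)^2\,d\mu(\lambda).$$

**Lemma 4.1:** *If $Q(\lambda)=\prod_i(1-a_i\lambda)$ has degree less than $m$, then*

$$\|Q(A)e\|^2=\int Q^2d\mu\ge\prod_i\varphi(a_i).$$

*Moreover $\varphi(a)\ge a^2$ for $a>0$, and $\varphi(a)\ge(1-5a)^2$ for $0<a\le1/10$. In particular, $\varphi(a)\ge1/100$ and $1-\varphi(a)\le10\min\{1,a\}$.*

***Proof*:** The equality is the $m$-point Gauss–Chebyshev rule, which is exact up to degree $2m-1$ [22]. The inequality is Jensen's. For real $v$ and $\zeta=e^{\mathrm i\vartheta}$,

$$|3+2\cos\vartheta-v|=|\zeta^2+(3-v)\zeta+1|.$$

By subharmonicity, the mean logarithm of this quantity is nonnegative. Taking $v=1/a$ gives $\varphi(a)\ge a^2$. The second bound follows from $\lambda\le5$. □

**Lemma 4.2:** *Suppose that an $M$-admissible run has an index $k_0$ such that $t_k\le0$ for all $k\le k_0$ and $R_{k_0}\le h_*+3\Delta$. Then $\|g_k\|>\varepsilon$ for all $k\le m/2$.*

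***Proof*:** Otherwise, by (19), there is a first index $N\le m/2$ with $t_N>m\sigma$, and $N>k_0$. For $k\ge k_0$,

$$K\sum_j\|z_k^j\|^2\le K\|c_k\|^2\le6\Delta,\qquad \|c_k\|<0.06. \tag{20}$$

Call $j\ge1$ *skipped* if no $t_k$ with $k\le N$ lies in $((j-1)\sigma,j\sigma)$. At least $m/2$ blocks are skipped. For such a block, let $k_j>k_0$ be the first index with $t_{k_j}\ge j\sigma$. Up to that index $y^j$ stays zero, so $z^j_{k_j}=-\sigma^2e$. If $K\sigma^4=7\Delta$, this contradicts (20). We may thus assume that $M<\infty$ and $K\sigma^3=50\Gamma\varepsilon$.

*Step 1: evolution of the skipped blocks.* Since $h'\le0$, for $k\ge k_0$ we have

$$t_k-t_{k+1}\le2\sigma\max_j\|y^j_{k+1}-y^j_k\|\le2\sigma(0.12+\sigma^2)<\sigma.$$

So the run never jumps back across a skipped interval, and

$$z^j_k=-\sigma^2\prod_{i=k_j}^{k-1}(I-a_iA)\,e\qquad(k_j\le k\le N).$$

Define

$$V_k=K\sigma^4\sum_{j\text{ skipped},\ k_j\le k}\ \prod_{i=k_j}^{k-1}\varphi(a_i).$$

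Lemma 4.1 and (20) give

$$V_k\le6\Delta,\qquad \|g_k\|^2\ge KV_k,\qquad V_{k+1}\ge V_k/100. \tag{21}$$

The difference $V_{k+1}-\varphi(a_k)V_k$ equals $K\sigma^4$ times the number of skipped $j$ with $k_j=k+1$. Summing over $k$ gives

$$\tfrac12K\sigma^4m\le V_N+10\sum_{k=k_0}^{N-1}\beta_kV_k. \tag{22}$$

*Step 2: decrease of the reference value.* Let $k_0\le k\le N-M-1$, and put $\omega_k=\delta\,100^{-M}\beta_kV_k/400$. We claim that

$$f_{i+1}\le R_k-\omega_k\qquad(k\le i\le k+M).$$

For $i=k$ this follows from (2) and (21). Let $i>k$. If $a_i\le1/400$, then $f_{i+1}\le f_i$ by Lemma 3.1, and the claim follows by induction. If $a_i>1/400$, then (2) and (21) give

$$f_{i+1}\le R_i-\delta V_i/400\le R_k-\omega_k.$$

Thus $R_{k+M+1}\le R_k-\omega_k$. Summation gives $\sum_k\omega_k\le3(M+1)\Delta$.

*Step 3: conclusion.* At most $M$ terms of the sum in (22) are not covered by Step 2, and each is at most $6\Delta$. Therefore

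$$\tfrac12K\sigma^4m\le6\Delta+60M\Delta+12000(M+1)100^M\Delta/\delta\le3\Gamma\Delta.$$

By (18), this gives $K\sigma^3\le48\Gamma\varepsilon$, a contradiction. □

**Theorem 4.3:** *Let $\varepsilon\le1\le\Delta$, $K\ge2000\Delta$ and $0\le M\le\infty$. On the problem above with $r=0$, every $M$-admissible run needs at least*

$$\gamma\max\Big\{6^{-M}\,\frac{\Delta K^{1/3}}{\varepsilon^{4/3}},\ \frac{\Delta^{3/4}K^{1/4}}\varepsilon\Big\}$$

*steps to reach $\|g\|\le\varepsilon$.*

***Proof*:** Apply Lemma 4.2 with $k_0=0$, and use (18) and $(M+1)100^M\le6^{3M}$. □

The rule of Zhang and Hager [18] replaces $R_k$ in (2) by an average, with $\bar R_0=f_0$ and $\bar R_{k+1}=(1-\nu_k)\bar R_k+\nu_kf_{k+1}$.

**Corollary 4.4:** *Let $\varepsilon\le1\le\Delta$, $K\ge2000\Delta$ and $\nu\in(0,1]$. There is a problem of the above form, with $r=0$, on which every run of* (1) *under the averaged rule with $\nu\le\nu_k\le1$ needs at least $\gamma\Delta(\nu K)^{1/3}\varepsilon^{-4/3}$ steps to reach $\|g\|\le\varepsilon$.*

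***Proof*:** Take $\Gamma=10/(\nu\delta)$ in (18) and repeat the proof of Lemma 4.2 with $k_0=0$. In place of Step 2, use $\bar R_k-\bar R_{k+1}\ge\nu\delta\beta_kV_k$. The right side of (22) is then at most $6\Delta+10\Delta/(\nu\delta)\le3\Gamma\Delta$. □

For fixed $\varepsilon$ and $\Delta$, the averaged rule therefore needs an averaging length $1/\nu\ge K^{1/4-o(1)}$ to match what (2) achieves with memory $O(\log K)$.

A starting point with fixed $r>0$ offers a reserve of order $K$. We next show that a short memory loses this reserve before it can be used.

**Theorem 4.5:** *Let $\varepsilon=\Delta=1$, $0<r\le1$, $K\ge\max\{C,r^{-2}\}$ and $M<\infty$. On the problem above, every $M$-admissible run needs at least $\gamma K^{1/(12M+4)}$ steps to reach $\|g\|\le1$. If $M\le\gamma\sqrt{\log K}$, it needs at least $\gamma6^{-M}K^{1/3}$ steps.*

***Proof*:** Let $\|g_N\|\le1$. If $N>m/2$, both bounds follow from (18). So assume that $N\le m/2$, and note that $m\le K^{1/3}/4$.

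Until $t$ first becomes positive, we have $t_{i+1}=t_i+2a_i/K$. Since $t_N>0$ and $2N/\sqrt K\le1/8$, there is a first index $k<N$ with $a_k\ge\sqrt K$, and $t_i\le0$ for $i\le k$. Put $\rho_i=R_i-h_*$. By Lemma 4.2, $\rho_i>3$ for all $i\le k$. Define

$$Q_l(\lambda)=\prod_{i<l}(1-a_i\lambda),\quad I_l=\int Q_l^2\,d\mu,\quad E_l=\tfrac K2\|A^{1/2}y^0_l\|^2,\quad D=1+\sum_{i<k}\beta_i.$$

For $l\le k$ we have $f_l=h(t_l)+E_l$, $h(t_l)\le h_*+1$ and $I_l\le6E_l/(Kr^2)\le5I_l$.

*Step 1: a lower bound on $D$.* Fix $l<k$ and write $Q_l=UW$, where $W$ collects the factors with $a_i\le1/10$. Then $\deg U\le10D$, and $|(\log W)'|\le2D$ on $[1,5]$.

Let $\lambda_*$ maximize $|Q_l|$ on $[1,5]$, and take a subinterval of length $1/D$ that contains it. There $W$ varies by a factor of at most $\exp2<8$, so $|U|\le8|U(\lambda_*)|$. Markov's inequality states that $\max|U'|\le2(\deg U)^2\max|U|/b$ on an interval of length $b$ [22]. It gives $|Q_l|\ge|Q_l(\lambda_*)|/16$ on an interval of length $\gamma D^{-3}$. The density of $\mu$ is bounded below, so

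$$\max_{[1,5]}Q_l^2\le CD^3I_l.$$

For $\tau\le1/2$, the set $\{\lambda\in[1,5]:|1-a_l\lambda|\le\tau\}$ lies in an interval of length $20\tau$, and so has measure at most $C\sqrt\tau$. If $\tau$ is a small multiple of $D^{-6}$, this set carries at most half of $I_l$. Hence

$$I_{l+1}\ge\tfrac12\tau^2I_l\ge(CD)^{-12}I_l.$$

Since $a_k\ge\sqrt K$ and $\rho_k>3$, we obtain

$$\tfrac K4E_k\le E_{k+1}\le\rho_k\le\tfrac32\max_{0\le j\le\min(k,M)}E_{k-j}\le\tfrac{15}2(CD)^{12M}E_k.$$

As $E_k>0$,

$$K\le30(CD)^{12M}. \tag{23}$$

This is impossible for $M=0$. For $M\ge1$, the bound $D\le N+1$ gives the first assertion.

*Step 2: an upper bound on $D$.* Fix $l\le k-M-1$, and put $d_i=R_l-f_i$ and $\xi_i=\log(1+3a_i/\delta)$. For $l\le i<k$, (2) gives $d_{i+1}\ge\delta\alpha_i\|g_i\|^2$. On these steps $f$ is quadratic with Hessian at most $5K$, so

$$d_i\le d_{i+1}+\tfrac52a_i\alpha_i\|g_i\|^2\le\exp(\xi_i)\,d_{i+1}.$$

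Moreover $d_l+E_l\ge\rho_l-1\ge\frac23\rho_l$, and $d_{l+1}\ge2\delta a_lE_l$. Whichever of $d_l$ and $E_l$ is larger, it follows that

$$d_i\ge\tfrac\delta3\beta_l\rho_l\exp(-\Xi_l)\quad(l<i\le l+M+1),\qquad \Xi_l=\sum_{i=l}^{l+M}\xi_i.$$

Thus $\log(\rho_l/\rho_{l+M+1})\ge\frac\delta3\beta_l\exp(-\Xi_l)$. Since $3<\rho_k\le\rho_0\le K$, summation gives

$$\sum_{l\le k-M-1}\beta_l\exp(-\Xi_l)\le C(M+1)\log K. \tag{24}$$

The two bounds on $\varphi$ in Lemma 4.1 give $\xi_i\le\frac12\log\varphi(a_i)+C\beta_i$. Also $\prod_{i<k}\varphi(a_i)\le I_k\le9$, because $E_k\le\rho_0\le1+Kr^2/2$. Therefore $\sum_{i<k}\xi_i\le CD$, and $\sum_l\Xi_l\le C(M+1)D$.

If $D\ge2(M+1)$, the weights $\beta_l$ in (24) sum to at least $D/2$. By Jensen's inequality, the left side of (24) is then at least $\frac D2\exp(-C(M+1))$. In either case,

$$D\le\exp(C(M+1))\log K.$$

With (23), this gives $\log K\le C(M+1)(M+1+\log\log K)$. That is false for large $K$ when $M\le\gamma\sqrt{\log K}$. So $N>m/2$ in this range, which proves the second assertion. □

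**Corollary 4.6:** *Fix $B\ge10$, $\delta\in(0,1/4]$, $0<\varepsilon\le1\le\Delta$ and $r\in[0,\eta(B)]$. Over the problems satisfying* (H1) *and* (H2)*, the four estimates in the table of Section 1 hold as $K\to\infty$.*

***Proof*:** The upper bounds follow from Theorem 3.6. The first three lower bounds follow from Theorems 4.3 and 4.5, since decreasing $\varepsilon$ or increasing $\Delta$ cannot decrease $\mathcal N$. For the last one, Lemma 4.1 applied to $y^0$ gives $\|g_k\|^2\ge K^2r^2100^{-k}/3$ for $k<m$, and $m\ge\gamma K^{1/4}$. □

## 5. Conclusions

For penalty valleys satisfying (H1) and (H2), in the worst case over dimensions, a memory of order $\log K$ gives the gradient method the full benefit of the max-type line search, up to one logarithmic factor at fixed tolerance and initial gap in $h$. From the floor, a memory $o(\log K)$ leaves the monotone exponent $1/3$ unchanged for every choice of stepsizes. From a small fixed residual, replacing a bounded memory by a logarithmic one reduces the cost from $K^{1/3+o(1)}$ to $\Theta(\log K)$. This supports the proposal of [9] to lengthen the memory while the gradient is large, and it shows that the cap on the memory matters asymptotically.

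The constants in our bounds are large, and we make no claim about practical performance at moderate $K$. For starting points off the floor, Theorem 4.5 shows that a polylogarithmic cost requires $M=\Omega(\log K/\log\log K)$, but the exact complexity for $M$ between $\sqrt{\log K}$ and $\log K$ remains open. Our lower bounds also leave open the threshold for a fixed number of constraints.
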